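# Optimal Space for Frequency Moments over Sub-Sampled Streams

Claude

*Autonomous unpublished manuscript*

**Abstract** A monitor sees each element of a stream independently with probability $p$ and must estimate the frequency moment $F_k$ of the whole stream in one pass. For a stream of length $n$ over $m$ items, McGregor, Pavan, Tirthapura and Woodruff gave an algorithm with space $p^{-1}m^{1-2/k}\,\mathrm{poly}(1/\varepsilon,\log mn)$. We show that for every integer $k\ge3$ the space complexity is
$$\Theta\Big(\frac{d^{1-2/k}}{\varepsilon^2}\Big(1+\frac d{pn}\Big)\Big)\ \text{ bits},\qquad d=\min(m,n),$$
provided that $p$ and $\varepsilon$ are not too small. No logarithmic factor is hidden. For long streams this improves the earlier bound polynomially and allows polynomially smaller sampling rates. For every integer $k\ge2$ we also determine the space up to polylogarithmic factors, down to the rate at which estimation becomes impossible.

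**Keywords** data streams, frequency moments, sub-sampling, space lower bounds

## 1 Introduction

A traffic monitor behind a sampling router never sees most packets, and it has too little memory for those it does see. McGregor, Pavan, Tirthapura and Woodruff [18] studied how these two restrictions interact. Their main theorem says that sampling at rate $p$ multiplies the space needed for $F_k$ by at most $1/p$, up to factors polynomial in $1/\varepsilon$ and $\log mn$.

The difficulty is that the sample can be dominated by items that appear in it only once. If $n=m$ and $F_k=\Theta(m)$, the $k$th moment of the sample is about $pm$, while the part of it that carries information about $F_k$ is only about $p^km$. An optimal algorithm for ordinary streams therefore does not give an optimal algorithm for sampled ones. This paper determines the cost of sampling as a function of the rate, the accuracy, the universe size and the stream length.

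### 1.1 Problem Setting

The *original stream* is $P=\langle a_1,\dots,a_n\rangle$, with $a_i\in[m]$ in arbitrary order. The *sampled stream* $L$ retains each element independently with probability $p$. If item $i$ occurs $f_i$ times in $P$, then $F_k(P)=\sum_if_i^k$. An algorithm knows $m,n,p$ and reads $L$ once. It is a *$(1+\varepsilon,\delta)$-estimator* if its output is within a factor $1+\varepsilon$ of $F_k(P)$ with probability at least $1-\delta$, taken over the sampling and its own coins. Space is measured in bits and includes all stored randomness.

Throughout, we write
$$d=\min(m,n),\qquad \lambda=\min\Big(1,\frac{pn}d\Big),\qquad p_0=\frac{d^{1-1/k}}n,\qquad w=\log_2(4mn),$$
and
$$S=\frac{d^{1-2/k}}{\varepsilon^2\lambda}=\begin{cases}\varepsilon^{-2}\,n^{1-2/k}/p& n\le m,\\ \varepsilon^{-2}\,m^{2-2/k}/(pn)& m\le n\le m/p,\\ \varepsilon^{-2}\,m^{1-2/k}& n\ge m/p.\end{cases}$$

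### 1.2 Our Results

In this summary $\delta$ is constant, and $C$ is a large constant depending on $k$.

1. **Optimal space.** For every integer $k\ge3$, $\Theta(S)$ bits are necessary and sufficient whenever $\min(p/p_0,d^{1/k})\ge C\varepsilon^{-2}+w^C$ (Theorems 1 and 3).
2. **All feasible rates.** For every integer $k\ge2$ and every $p\ge Cp_0/\varepsilon^2$, the space complexity is $\min(S,d)$ up to a factor $\mathrm{poly}(w)$ (Theorems 2 and 3). For $p\le\min(1/2,\,p_0/(C\varepsilon^2))$ no estimator exists (Theorem 4).
3. **Unknown length.** For $k\ge3$, if only an upper bound on the length is known, then $O(\varepsilon^{-2}m^{1-2/k}(1/p+w))$ bits suffice in the range of $p$ treated in [18] (Corollary 1).

Compared with Theorem 1 of [18], the first result removes all logarithmic factors and has the optimal dependence on $\varepsilon$. It also shows that the factor $1/p$ shrinks as the stream grows and disappears at $n=m/p$. For example, take $k=4$, $n=m^{5/4}$ and constant $\varepsilon$. The theorem of [18] applies down to $p\approx m^{-1/4}$, where it gives about $m^{3/4}$ bits. At that rate we use $O(m^{1/2})$ bits, and our algorithm continues to work down to $p\approx m^{-1/2}$.

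Our concern is space. We make no attempt to match the polylogarithmic update time of [18].

### 1.3 Related Work

Rusu and Dobra [20] studied $F_2$ over sampled streams. The algorithm of [18], which is the best one known to us for this model, estimates collision counts in $L$ with the level sets of Indyk and Woodruff [16]. It assumes $p=\tilde\Omega(d^{-1/k})$. We keep the reduction to collision counts and replace the rest. The rate $p_0$ appears as an intermediate quantity in the variance calculation of [18], and it corresponds to known sample complexity bounds [1,4].

A matching space lower bound was left open in [18]. Following Crouch et al. [12] and Lovett and Zhang [17], Braverman et al. [6] proved a tight bound for the *needle problem* and noted that it restores the lower bound for sampled streams. That bound, $\Omega(m^{1-2/k}/p)$, concerns constant $\varepsilon$ and $n=\Theta(m)$, and it allows several passes. Ours is for one pass and is tight in $n$ and $\varepsilon$ as well. Its proof uses the information measure of [7,6], conditions on the needle positions as in [17], and appends a test item as in [14,8].

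For unsampled streams, Braverman, Katzman, Seidell and Vorsanger [9], building on [10], obtained $O(m^{1-2/k})$ bits for $k>3$ and constant $\varepsilon$. We borrow three ideas from them: dropping counters that grow slowly, sampling through a hash function so that identities need not be stored, and treating each burst size separately. Their algorithm finds heavy items. Ours has to estimate collision counts almost without bias, which requires a different construction and analysis. Ganguly [14] proved a lower bound of $\Omega(\varepsilon^{-2}m^{1-2/k}/\log m)$ for unsampled streams. For $k=2$ a logarithmic factor is necessary already at $p=1$ [8], so the restriction $k\ge3$ in Theorem 1 cannot be dropped.

We also use the telescoping estimator of Alon, Matias and Szegedy [2], sample-and-hold [15,13] with its unbiased estimators [11], and randomized truncation with reweighting, a standard Monte Carlo device (see [19]).

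## 2 Notation and Preliminaries

The integer $k$ is fixed. Constants in $O(\cdot)$, $\lesssim$ and $\mathrm{poly}(\cdot)$ depend only on $k$. We assume that $\varepsilon$ is at most a small constant, that $d$ is at least a large constant, and that $\delta\le1/3$. An algorithm that tries to exceed its stated space bound is stopped and returns $0$.

Write $L=\langle b_1,\dots,b_N\rangle$, and let $g_i\sim\mathrm{Bin}(f_i,p)$ be the frequency of $i$ in $L$. For an interval $I$ of positions, $F_q(I)$ is the $q$th moment of that part of $L$. Let $v_t(t')$ be the number of occurrences of $b_t$ in $[t,t']$, and let $v_t=v_t(N)$.

For a power of two $R$, a *patience with cap $R$* is a random power of two $\Lambda\in[1,R]$ with $\Pr[\Lambda\ge\kappa]=1/\kappa$ for $\kappa=1,2,4,\dots,R$.

We use two published results.

**Fact 1** ([2] for $q=2$; [3, Theorem 3.1] for $q>2$) *For fixed real $q\ge2$, the moment $F_q$ of a stream of length at most $n$ over $M\le\mathrm{poly}(mn)$ items can be approximated within any constant factor in one pass with $M^{1-2/q}\mathrm{poly}(w)$ bits. By taking medians, the failure probability can be made $2^{-cw}$ for any constant $c$.*

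**Fact 2** ([5]) *Let $r\ge4$ be even, and let $X$ be a sum of $r$-wise independent variables in $[0,1]$, with mean $\mu$. Then $\Pr[|X-\mu|\ge\gamma]\le8((r\mu+r^2)/\gamma^2)^{r/2}$. In particular, $\Pr[X\ge2\mu+8r]\le8\cdot2^{-r}$.*

## 3 Frequency Moments

This section proves the two upper bounds. Both hold for every stream $P$ whose length lies in $[n/4,n]$.

**Theorem 1** *For every integer $k\ge3$ there is a constant $C$ such that, if*
$$\min(p/p_0,\ d^{1/k})\ \ge\ \frac C{\delta\varepsilon^2}+w^C,\tag{1}$$
*then there is a one-pass $(1+\varepsilon,\delta)$-estimator for $F_k(P)$ that reads $L$ and uses $O(S\log(1/\delta))$ bits.*

**Theorem 2** *For every integer $k\ge2$ there is a constant $C$ such that, if $p\ge Cp_0/(\delta\varepsilon^2)$, then there is such an estimator using $\min(S,d)\,\mathrm{poly}(w)\log(1/\delta)$ bits.*

We first reduce to a problem about $L$ alone. Let $(v)_\ell=v(v-1)\cdots(v-\ell+1)$. The Stirling numbers of the second kind are nonnegative and satisfy $v^k=\sum_{\ell=1}^k{k\brace\ell}(v)_\ell$. Define
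$$\phi(v)=\sum_{\ell=1}^k{k\brace \ell}p^{k-\ell}(v)_\ell,\qquad \Delta(v)=\phi(v)-\phi(v-1),\qquad \Phi=\sum_i\phi(g_i)=\sum_{t=1}^N\Delta(v_t).$$
For integers $v\ge1$ we have $(v)_k\le\phi(v)\le v^k$ and $(v)_\ell-(v-1)_\ell=\ell(v)_\ell/v$. Hence
$$0\le\Delta(v)\le k\phi(v)/v\le kv^{k-1},\qquad \Delta(v)^2\le k^2\phi(v)v^{k-2}.\tag{2}$$
Also $(v)_k\ge(v/k)^k$ for $v\ge k$. So if $T\ge1$ and $\Phi\le2T^k$, then
$$\max_ig_i\le2kT,\qquad |\{i:g_i\ge\gamma\}|\le2(kT/\gamma)^k\quad\text{for }\gamma\ge k.\tag{3}$$

Let $T_*=pF_k(P)^{1/k}$ and $T_0=p/(4p_0)$. Since $P$ has at most $d$ distinct items, Hölder's inequality gives $T_0\le T_*\le n$.

**Lemma 1** *Let $2\le q\le k$ and $T_*\ge1$. With probability $1-O(1/(\varepsilon^2T_*))$,*
$$|\Phi-T_*^k|\le\varepsilon T_*^k\qquad\text{and}\qquad F_q(L)\lesssim pn+p^qF_q(P).$$

*Proof* Let $g\sim\mathrm{Bin}(f,p)$. Then $\mathbb E(g)_\ell=p^\ell(f)_\ell$, so $\mathbb E\phi(g)=(pf)^k$ and $\mathbb E\Phi=T_*^k$. For any function $h$, the Efron–Stein inequality gives
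$$\mathbb V[h(g)]\le\mathbb E\big[g\,(h(g)-h(g-1))^2\big].$$
We also use the standard bound $\mathbb Eg^\alpha\lesssim pf+(pf)^\alpha$ for fixed $\alpha\ge1$.

With $g'\sim\mathrm{Bin}(f-\ell,p)$,
$$\mathbb E[(g)_\ell\, g^{k-1}]=p^\ell(f)_\ell\,\mathbb E(\ell+g')^{k-1}\lesssim p^\ell(f)_\ell(1+pf)^{k-1}.$$
By (2), $\mathbb V[\phi(g)]\le k^2\mathbb E[\phi(g)g^{k-1}]\lesssim(pf)^k(1+pf)^{k-1}$. The $g_i$ are independent and $pf_i\le T_*$, so $\mathbb V[\Phi]\lesssim T_*^{2k-1}$.

Next let $\mu=pn+p^qF_q(P)$, so that $\mu^{1/q}\ge T_*$. Then $\mathbb EF_q(L)\lesssim\mu$ and
$$\mathbb V[F_q(L)]\lesssim\sum_i\mathbb Eg_i^{2q-1}\lesssim\mu+\mu^{2-1/q}\lesssim\mu^2/T_*.$$
Chebyshev's inequality gives both claims. □

Under the hypothesis of either theorem, the conclusion of Lemma 1 holds with probability at least $1-\delta/2$. From now on $L$ is a fixed stream for which it holds. The next lemma lets us assume that an upper bound on $T_*$ is known.

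**Lemma 2** *Let $T_u=2^uT_0$, for $u=0,1,\dots$ until $T_u\ge n$. Suppose that for each $u$ there is an $S_u$-bit algorithm which, if $T_u\ge T_*$, returns $\Phi\pm O(\varepsilon T_u^k)$ with probability $2/3$. Then $F_k(P)$ can be estimated within a factor $1+O(\varepsilon)$, with probability $1-\delta/2$, in $O(\log(1/\delta)\sum_u(u+1)S_u)$ bits.*

*Proof* For each $u$ take the median of $O((u+1)\log(1/\delta))$ runs. With probability $1-\delta/2$, all medians with $T_u\ge T_*$ are accurate. Select the largest $u$ whose median is at least $(T_u/4)^k$, and return that median divided by $p^k$.

Let $u_*$ be the least $u$ with $T_u\ge T_*$. Then $u_*$ passes the test and every $u\ge u_*+3$ fails it. The selected median is therefore $T_*^k(1\pm O(\varepsilon))$. □

Constant factors in the error are removed at the end by rescaling $\varepsilon$.

The idea of the algorithms is as follows. To estimate $\Phi=\sum_t\Delta(v_t)$, we sample positions at rate about $1/(\varepsilon T_*)$ and count the later occurrences of each sampled item. There are too many such counters to keep, so we drop a counter when its age is large compared with its count. The allowed ratio is random, and survivors are reweighted to compensate. Age is measured by a clock that runs faster where the stream is more repetitive, which bounds the memory at every moment. This proves Theorem 2. For Theorem 1 we must also store a typical counter, including the identity of its item, in $O(1)$ bits.

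### 3.1 The Clock

Let $\eta\in\{0,1/16\}$ and $q=2+2\eta$.

**Lemma 3** *Given $D\ge1$, one can assign integer stamps $0=\sigma(1)\le\dots\le\sigma(N)$ online, using $d^{2\eta}\mathrm{poly}(w)$ bits, so that the following hold with probability $0.99$.*

*(a) For every integer $h\ge0$, an interval $I$ whose stamps differ by less than $2^h$ has $F_q(I)\le D2^{(1+\eta)h}$ and $|I|\le D2^h$.*

*(b) If $\eta=1/16$ then $\sigma(N)\lesssim F_q(L)/D$. If $\eta=0$ then $\sigma(N)\lesssim wF_2(L)/D$.*

*Proof* Hash the items pairwise independently into $[1000d^2]$. This is injective on $L$ with probability $0.999$. Fact 1 then gives estimates in $[F_q,2F_q]$ within the stated space.

Put $Q_h=D2^{(1+\eta)h}$. For each of the $O(w)$ values of $h$ with $Q_h<n^q$, cut $L$ into blocks, running a fresh estimator on each block. If adding an arrival to the current block raises the estimate above $Q_h$, that arrival starts a new block instead, and the clock advances by $2^h$ before stamping it. By a union bound we may assume that all estimates are correct.

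Every block has $F_q\le Q_h$, and an interval as in (a) lies inside one block. For larger $h$ the bound on $F_q(I)$ is trivial. The case $h=0$ shows that at most $D$ positions share a stamp, which gives $|I|\le D2^h$.

A completed block together with the next arrival has $F_q>Q_h/2$. The even-numbered extended blocks are disjoint, as are the odd-numbered ones, and $F_q$ is superadditive. So at most $4F_q(L)/Q_h$ blocks are completed. Hence $\sigma(N)\le(4F_q(L)/D)\sum_h2^{-\eta h}$. □

We always condition on stamps that satisfy Lemma 3. At position $t'$, the *age* of position $t$ is $\sigma(t')-\sigma(t)$. The *demand* $\kappa_t$ is the least power of two $\kappa\ge1$ such that
$$\sigma(t')-\sigma(t)\le\kappa\, v_t(t')\qquad\text{for all }t'\ge t.$$

**Lemma 4** *For each item and each power of two $\kappa$, at most $\sigma(N)/\kappa$ occurrences $t$ of the item have $\kappa_t>\kappa$. Consequently, the sum of $\kappa_t$ over its occurrences with $1<\kappa_t\le R$ is at most $2\sigma(N)\log_2R$.*

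*Proof* This is the usual covering argument for a one-sided maximal inequality. Take the first occurrence $t$ with $\kappa_t>\kappa$, and a position $t'$ witnessing this. The interval $[t,t']$ contains fewer than $(\sigma(t')-\sigma(t))/\kappa$ occurrences of the item. Repeat after $t'$. The resulting intervals are disjoint and cover all the occurrences in question, which proves the first claim. It follows that each value $2,4,\dots,R$ of the demand contributes at most $2\sigma(N)$ to the sum. □

### 3.2 A Simple Algorithm

The first algorithm takes a function $\psi\ge0$, a bound $A\ge F_2(L)$ and a parameter $\tau\ge1$. Here and below, all numerical parameters are at most $\mathrm{poly}(mn)$.

> **Algorithm 1:** estimate $\sum_t\psi(v_t)$
>
> 1. Run the clock with $\eta=0$ and $D=\max(1,A/\tau)$. Let $R=\Theta(w\tau)$ be a power of two exceeding the bound on $\sigma(N)$.
> 2. At each position $t$, with probability $1/\tau$, create a *token* with an independent patience $\Lambda$ of cap $R$. It stores $b_t$, $\sigma(t)$, the count $v_t(t')$ and the demand so far.
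> 3. After each arrival, update the counts and delete every token whose age exceeds $\Lambda$ times its count.
> 4. For each item that has a surviving token, take the earliest one, created at $t$, and add $\tau\kappa_t\psi(v_t)+\sum_{1\le v<v_t}\psi(v)$ to the output.

**Lemma 5** *For every $\tau>0$, given $A\ge F_2(L)$, one can estimate $\sum_t\psi(v_t)$ with probability $0.95$ to within*
$$O\Big(\tau w\Big(\sum_i\max_{1\le v\le g_i}\psi(v)^2\Big)^{1/2}\Big),$$
*using $(1+A/\tau^2)\,\mathrm{poly}(w)$ bits.*

*Proof* If $\tau<1$, store $L$, whose length is at most $A$. Otherwise run Algorithm 1.

Let $\xi_t$ indicate that a token is created at $t$ and survives. These variables are independent, with means $1/(\tau\kappa_t)$. Let $\beta_t$ indicate that no earlier occurrence of $b_t$ has a surviving token. The error of the output is exactly
$$\sum_t\psi(v_t)\,\beta_t\,(\tau\kappa_t\xi_t-1).$$
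This is a sum of martingale differences, so its second moment is at most $\tau\sum_t\psi(v_t)^2\kappa_t\mathbb E\beta_t$.

Fix an item. Its occurrences with $\kappa_t=1$ have $\sum\mathbb E\beta_t\le\sum_{j\ge0}(1-1/\tau)^j=\tau$. Its other occurrences have $\sum\kappa_t\lesssim\tau w^2$ by Lemma 4. Chebyshev's inequality now gives the error bound.

For the space, fix a time and $h\ge1$. Let $I$ consist of the positions of age less than $2^h$, and let $e_i$ be the frequency of $i$ in $I$. An occurrence of $i$ with age in $[2^{h-1},2^h)$ has a live token with probability at most $e_i2^{1-h}/\tau$. The expected number of such tokens is therefore at most $2^{1-h}F_2(I)/\tau\le2D/\tau$. Age $0$ contributes at most $D/\tau$. Summing over $h$, and applying a Chernoff bound and a union bound over time, there are always $O(w(1+A/\tau^2))$ tokens with probability $0.99$. □

*Proof of Theorem 2* If $d\le S$, store all nonzero $g_i$ and return $\Phi/p^k$. Otherwise consider a guess $T=T_u\ge T_*$. By Lemma 1 and Hölder's inequality, we may take $A=O(pn+d^{1-2/k}T^2)$. By (2) and (3),
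$$\sum_i\max_{v\le g_i}\Delta(v)^2\lesssim T^{2k-2}.$$
Lemma 5 with $\psi=\Delta$ and $\tau=\varepsilon T/w$ thus has error $O(\varepsilon T^k)$. It uses $S\,\mathrm{poly}(w)$ bits, because
$$\frac A{\varepsilon^2T^2}\lesssim\frac1{\varepsilon^2}\Big(\frac{pn}{T_0^2}+d^{1-2/k}\Big)\lesssim S.$$
Lemma 2 completes the proof. □

### 3.3 The Optimal Algorithm

For the rest of Section 3, let $k\ge3$, $\eta=1/16$ and $q=17/8$. Theorem 1 follows from the next statement, which holds for an arbitrary stream $L$ with at most $d$ distinct items.

**Proposition 1** *There is a constant $C_1$ with the following property. Given $A$ and $T$ such that $F_q(L)\le A$, $\Phi\le2T^k$ and $\varepsilon T\ge w^{C_1}$, one can compute $\Phi\pm O(\varepsilon T^k)$ in one pass, with probability $2/3$, using $O(A/(\varepsilon T)^2)+d^{1/8}\mathrm{poly}(w)$ bits.*

*Proof of Theorem 1* If $p>d/n$, first thin the sample to rate $d/n$, and let $p$ and $L$ refer to the thinned sample. This changes neither $S$ nor the left side of (1). Now $pn=\lambda d$ and $T_0=\lambda d^{1/k}/4$, so $T_0^k\le\lambda d$. If $T_u\ge T_*$, Hölder's inequality gives
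$$p^qF_q(P)\le(\lambda d)^{\frac{k-q}{k-1}}\,(T_u^k)^{\frac{q-1}{k-1}}\le\lambda d\,2^{uk(q-1)/(k-1)}\le\lambda d\,2^{7u/4}.$$
By Lemma 1 we may therefore take $A=O(\lambda d\,2^{7u/4})$.

Condition (1) implies $\varepsilon T_u\ge\sqrt{T_0}\ge w^{C_1}$. Proposition 1 gives $S_u=O(S2^{-u/4})+d^{1/8}\mathrm{poly}(w)$. Since $S\ge d^{1/3}$ and $d\ge w^{Ck}$, we have $\sum_u(u+1)S_u=O(S)$ when $C$ is large. Now apply Lemma 2. □

We turn to the algorithm behind Proposition 1. Let $\tau$ be the largest power of two that is at most $\varepsilon T$. Enlarge $A$ so that $A/\tau^2\ge w^{C_1}$ and $D=A/\tau$ is a power of four; the claimed space bound allows this. Run the clock with this $D$. Then
$$\sigma(N)\lesssim\tau,\qquad N\le D\tau.$$

**Windows.** A *$0$-window* is a maximal interval of positions with the same stamp. It has length at most $D$. For $1\le a\le\log_4D$, cut each $0$-window from left to right into *$a$-windows* of length $4^{-a}D$, the last of which may be shorter. For an $a$-window $W$, let $W^+$ be the $(a-1)$-window containing it, with $W^+=W$ if $a=0$. Thus $|W^+|\le\min(D,4^{1-a}D)$.

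**Free positions and types.** The algorithm counts some items exactly from some point on. The positions not counted in this way are called *free*. For now we need only that the free occurrences of an item precede its other occurrences.

For a free position $t$, let $\mathrm{rk}_a(t)$ be the number of free occurrences of $b_t$ from $t$ to the end of its $a$-window, including $t$. The *type* $a(t)$ is the least $a$ with $\mathrm{rk}_a(t)\le2^a$. It exists because the shortest windows have length one. Since $\mathrm{rk}_a(t)$ is nonincreasing in $a$,
$$a(t)=a\iff \mathrm{rk}_a(t)\le2^a\ \text{ and }\ \big(a=0\text{ or }\mathrm{rk}_{a-1}(t)>2^{a-1}\big).\tag{4}$$

**Banks of cells.** A *bank* has two parameters $\theta$ and $R$, both powers of two. Put $K=8DR^3$. The bank attaches $2^aK/\theta$ *cells* to every $a$-window, for every $a$. This number is an integer for all the parameters we use. Each cell has four independent random attributes:

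- a set of *members*, containing each item with probability $1/K$, $(r+1)$-wise independently;
- a *rank* $s$, uniform in $[2^a]$;
- a patience $\Lambda$ with cap $R$;
- a *target* $\omega$, uniform in $\{\tau+1,\dots,2\tau\}$.

Here $r=\Theta(w)$ is even, with a sufficiently large constant. The attributes of different cells are $r$-wise independent. They are recomputed from the name of the cell by a hash function with a $\mathrm{poly}(w)$-bit seed.

A *hit* of a cell attached to $W$ is a position, at or after the start of $W$, that holds a member. The cell keeps three counters:

- $x$ counts the free hits in $W$;
- $y$ counts all other hits;
- $z$ counts the free hits that lie in $W^+$ and after $W$.

Its *value* is $v=s+y$, and its age is that of the positions of $W$.

A cell is stored from its first hit in $W$, and is never stored if it has none. It is *pending* until $W^+$ ends. It is then *accepted* if $s\le x$ and either $a=0$ or $s+z>2^{a-1}$; otherwise it is deleted. An accepted cell is deleted as soon as its age exceeds $\Lambda v$ after an update. It records the least power of two $\tilde\kappa\ge1$ such that its age has always been at most $\tilde\kappa v$. All windows end when the stream does.

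**Frequency bands.** Let $\chi(\gamma)$ equal $1$ for $\gamma\le1$, equal $2-\gamma$ on $[1,2]$, and vanish for $\gamma\ge2$. Let $G_j=2kT2^{-j}$. For an integer $J$ with $2^J=\mathrm{poly}(w)$, chosen below, define
$$\psi_j(v)=\Delta(v)\big(\chi(v/G_j)-\chi(v/G_{j+1})\big)\quad(0\le j<J),\qquad \psi_{\rm low}(v)=\Delta(v)\chi(v/G_J).$$
These functions are nonnegative. By (3), they sum to $\Delta(v)$ for all $v\le\max_ig_i$.

> **Algorithm 2:** estimate $\Phi$
>
> 1. Run a *pilot* bank with $\theta=\tau$ and $R=1$, which treats every position as free. When a stored pilot cell receives its $\omega$th hit, enter the arriving item in a table, unless it is already there.
> 2. For each item $i$ in the table, count exactly the number $c_i$ of its occurrences after its entry. All other positions are free.
> 3. For $0\le j<J$, run an independent bank with $\theta_j=\tau2^{\lfloor j/2\rfloor}$ and $R_j=4^j$, using the free positions of Step 2. Let $Z_j$ be the sum of $\theta_j\tilde\kappa\,\psi_j(v)$ over its surviving cells.
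> 4. Obtain $Z_{\rm low}$ from Lemma 5, applied to $\psi_{\rm low}$ with parameter $\tau2^{J/2}/w$.
> 5. Return $Z_{\rm low}+\sum_{j<J}\big(Z_j+\sum_{i\in\text{table}}\sum_{v=1}^{c_i}\psi_j(v)\big)$.

The analysis rests on three lemmas, proved in Sections 3.4–3.6.

**Lemma 6** *With probability $1-8N2^{-r}$, a bank occupies $O((D/\theta)R^{1/8}\log(2R))+\mathrm{poly}(w)$ bits at all times.*

**Lemma 7** *The expected number of items in the table is $O(wA/\tau^q)$. For each item $i$, the number $M_i$ of its free occurrences satisfies $\mathbb EM_i\lesssim\tau$.*

**Lemma 8** *Let $Y_j=\sum_{t\text{ free}}\psi_j(v_t)$. Then $\mathbb E|Z_j-Y_j|\lesssim(j+1)2^{-j/4}\tau T^{k-1}$.*

*Proof of Proposition 1* By (2) and $k\ge3$,
$$\sum_i\max_{v\le g_i}\psi_{\rm low}(v)^2\le k^2\Phi\,(2G_J)^{k-2}\lesssim2^{-J}T^{2k-2}.$$
So with probability $0.95$, Step 4 has error $O(\tau T^{k-1})$. It uses $(1+2^{-J}A/\tau^2)\mathrm{poly}(w)$ bits. Choose $J$ so that $2^J$ exceeds this polynomial, and then choose $C_1$ sufficiently large.

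The table gives the contribution of the non-free positions to each band exactly. The remaining error is $\sum_j(Z_j-Y_j)$. By Lemma 8 and Markov's inequality, it is $O(\tau T^{k-1})=O(\varepsilon T^k)$ with probability $0.99$.

By Lemma 6, the banks use
$$O\Big(\frac A{\tau^2}\sum_j(j+1)2^{-j/4}\Big)+\mathrm{poly}(w)$$
bits with probability $0.99$. By Lemma 7, the table uses $O(w^2A/\tau^q)$ bits with probability $0.99$, and this is $O(A/\tau^2)$ because $\tau\ge w^{16}$. The clock uses $d^{1/8}\mathrm{poly}(w)$ bits. The failure probabilities sum to less than $1/3$. □

The proofs of the three lemmas share some observations about a cell attached to an $a$-window $W$. The cell *represents* $t$ if $t$ is its $s$th free hit in $W$, counting from the end. Every accepted cell represents exactly one position.

For a free $t\in W$, let $X_t(I)$ be the number of positions in $I$ that hold members other than $b_t$. Call the cell *clean for $t$* if no member other than $b_t$ has a free occurrence in $W^+$. Write $\Pr_t$ and $\mathbb E_t$ for conditioning on $b_t$ being a member. Then
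$$\mathbb E_tX_t(I)\le|I|/K,\qquad \Pr\nolimits_t[\text{not clean}]\le|W^+|/K.$$

**(C1)** If the cell represents $t$, then $v_t(t')\le v\le v_t(t')+X_t([\min W,t'])$ at every position $t'$ from the end of $W$ on. Indeed, $s+y$ counts every hit from $t$ on, and it counts no earlier occurrence of $b_t$, because those are all free. In particular $\tilde\kappa\le\kappa_t$.

**(C2)** Suppose that $b_t$ is a member and the cell is clean for $t$. Then the cell is accepted and represents $t$ if and only if $a=a(t)$ and $s=\mathrm{rk}_a(t)$. This follows from (4), since for $a\ge1$ the equality $s=\mathrm{rk}_a(t)$ implies $s+z=\mathrm{rk}_{a-1}(t)$.

**(C3)** If $\Xi\ge0$ is a function of the members and the patience of a cell, then
$$\sum_{\text{cells of }W}\mathbb E\big[\mathbf 1[\text{the cell represents }t]\cdot\Xi\big]\le\frac1\theta\,\mathbb E_t\Xi.$$
This holds because there are $2^aK/\theta$ cells, $b_t$ is a member with probability $1/K$, and at most one of the $2^a$ ranks selects $t$.

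### 3.4 Proof of Lemma 6

We begin with a tail bound. For $\gamma\ge2|I|/K$,
$$\Pr\nolimits_t[X_t(I)\ge\gamma]\lesssim\frac{F_q(I)}{K\gamma^q}+\Big(\frac{F_q(I)}{K\gamma^2}\Big)^2.\tag{5}$$
At most $F_q(I)/\gamma^q$ items occur more than $\gamma$ times in $I$, and each is a member with probability $1/K$. The contribution of the other items has mean at most $\gamma/2$ and fourth central moment at most $\gamma^{4-q}F_q(I)/K+3(F_2(I)/K)^2$. Markov's inequality and $F_2\le F_q$ give (5).

Fix the free positions and a time, and put $B=D/\theta$. *Class $(a,h)$* consists of the cells of $a$-windows whose age lies in $[2^{h-1},2^h)$, or equals $0$ when $h=0$. Let $I$ be the set of positions so far that have age less than $2^h$, and let $e_i$ be the frequency of $i$ in $I$.

**The number of cells.** We claim that the number $n_{a,h}$ of stored cells in the class satisfies
$$\mathbb En_{a,h}\lesssim BR^{2\eta}\min\big(2^{-\eta h},\,2^{2h-a}\big).\tag{6}$$
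Pending cells have $h=0$, and their expected number is at most $(2^a/\theta)4^{1-a}D=4B2^{-a}$. We bound the accepted cells in two ways, both using (C3).

For the first bound, the case $h=0$ gives at most $|I|/\theta\le B$. Let $h\ge1$ and $\gamma=2^{h-2}/R$. By (C1), a stored cell that represents $t$ satisfies $\Lambda(e_{b_t}+X_t(I))\ge2^{h-1}$. So either $\Lambda e_{b_t}\ge2^{h-2}$ or $X_t(I)\ge\gamma$.

The first event has probability at most $4e_{b_t}2^{-h}$, and it is impossible unless $e_{b_t}\ge\gamma$. It contributes at most
$$\frac1\theta\sum_{t\in I}4e_{b_t}2^{-h}\Big(\frac{e_{b_t}}\gamma\Big)^{2\eta}=\frac{4F_q(I)}{\theta\,2^h\gamma^{2\eta}}\lesssim BR^{2\eta}2^{-\eta h}.$$
For the second event, $K=8DR^3$ ensures that $\gamma\ge2|I|/K$. By (5) and Lemma 3(a), its probability is
$$O\big(2^{-(1+\eta)h}+2^{-2(1-\eta)h}\big)=O\big(2^{-(1+\eta)h}\big).$$
As $|I|/\theta\le B2^h$, it contributes $O(B2^{-\eta h})$.

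The second bound is needed only for $a\ge1$. An accepted cell that represents $t$ either has $e_{b_t}>2^{a-1}$ or is not clean for $t$. The expected number of such cells is at most
$$\frac1\theta\Big(2^{1-a}F_2(I)+|I|\,\frac{4^{1-a}D}K\Big)\lesssim B2^{2h-a}.$$
This proves (6). Splitting the sum at $a=3h$ shows that
$$\sum_{a,h}(1+a+h)\,\mathbb En_{a,h}\lesssim BR^{2\eta}.\tag{7}$$

**The encoding.** Index the cells of a class by their age, the place of their window within its $0$-window, and their number within the window. There are at most $U=2^h4^a\cdot2^aK/\theta$ indices. List the stored cells in this order. For each one, write the gap $\zeta$ from the previous index, the three counters and $\tilde\kappa$ in a self-delimiting code. A cell with $c$ hits takes $O(\log(2R)+\log\zeta+\log c)$ bits. The lists are rewritten after each arrival, which needs one extra copy.

Put $E=2^{a+h}U/B=8R^34^h16^a$. We have $\log_2\zeta\le\log_2E+\zeta/E$. The gaps in a class sum to at most $U$, so the terms $\zeta/E$ total $O(B)$ over all classes. Apart from $O(B)+\mathrm{poly}(w)$ bits, the space is therefore at most a constant times the total *charge*, where a stored cell is charged $a+h+\log_2(2R)+\log_2c$.

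Every stored cell has a hit in its own window. So the expected sum of $c$ over the stored cells of a class is at most
$$\frac{2^a}\theta\sum_{t\in I}\Big(e_{b_t}+\frac{|I|}K\Big)\lesssim B2^a4^h.$$
Combining this with (7) and the inequality $\log_2c\le2a+3h+c/(4^a8^h)$, the expected total charge is $O(BR^{2\eta}\log(2R))$.

Each charge is $O(w)$ and depends only on the attributes of its own cell. By Fact 2, the total exceeds twice its mean plus $O(wr)$ with probability at most $8\cdot2^{-r}$. A union bound over the $N$ times finishes the proof. □

### 3.5 Proof of Lemma 7

All cells in this proof are pilot cells, so $K=8D$ and $N/K\le\tau/8$. Types and cleanliness are taken with every position free.

**The size of the table.** Only $O(A/\tau^q)$ items have $g_i\ge\tau/2$, and together they occupy $O(A/\tau^{q-1})$ positions.

A cell makes at most one entry. If an accepted cell that represents $t$ does so, then $g_{b_t}\ge\tau/2$ or $X_t(L)\ge\tau/2$. By (5), the latter has conditional probability $O(\tau^{1-q}+\tau^{-2})=O(\tau^{1-q})$. By (C3), accepted cells make $O(A/\tau^q)$ entries in expectation for each of the $O(w)$ values of $a$.

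Suppose instead that a pending cell enters $b_t$ at position $t$, where $g_{b_t}<\tau/2$. Then $t\in W^+$, the item $b_t$ is a member, other members occupy at least $\tau/2$ positions of $W^+$, and $\omega$ takes one particular value. For each $a$, at most four $a$-windows have $t\in W^+$. By Markov's inequality, the expected number of these entries is at most
$$N\sum_a\frac{4\cdot2^aK}\tau\cdot\frac1K\cdot\frac{4^{1-a}D/K}{\tau/2}\cdot\frac1\tau\lesssim\frac A{\tau^3}.$$

**The free occurrences.** Let $M\ge\max(\tau,2\sigma(N))$ be an integer, and suppose that $g_i>M+2\tau$. By Lemma 4, at least $M/2$ of the first $M$ occurrences of $i$ have demand $1$. Let $t$ be one of them. Say that a cell of the $a(t)$-window containing $t$ *succeeds for $t$* if

- $i$ is a member and $s=\mathrm{rk}_{a(t)}(t)$,
- the cell is clean for $t$, and
- its $\omega$th hit is an occurrence of $i$.

If $i$ is a member, the $\omega$th hit exists because $v_t\ge2\tau$, and at most $X_t(L)$ values of $\omega$ violate the last condition. So the cell succeeds with probability at least
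$$\frac{2^{-a(t)}}K\Big(1-\frac DK-\frac N{K\tau}\Big)\ge\frac34\cdot\frac{2^{-a(t)}}K.$$
By (C2) and (C1), a successful cell is accepted and never deleted. It puts $i$ in the table by the $(M+2\tau)$th occurrence of $i$.

A cell succeeds for at most one such $t$. The number of successful cells is thus a sum of $4$-wise independent indicators with mean $\mu\ge3M/(8\tau)$. It is zero with probability at most $(\mu+3\mu^2)/\mu^4\lesssim(\tau/M)^2$.

Hence $\Pr[M_i>M+2\tau]\lesssim(\tau/M)^2$, and this is trivially true when $g_i\le M+2\tau$. Summing over $M$ gives $\mathbb EM_i\lesssim\tau$. □

### 3.6 Proof of Lemma 8

Drop the subscript $j$ from $Z,Y,G,\psi,\theta,R$. The function $\psi$ is supported on $(G/2,2G)$, is bounded by $O(G^{k-1})$, and is $O(G^{k-2})$-Lipschitz. The parameters satisfy
$$D/K=1/(8R^3),\qquad N/K\le\tau/(8R^3),\qquad G\ge6\tau/R.\tag{8}$$
Since $C_1$ is large, we also have $G\ge128rk$.

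Call an item *heavy* if $g_i\ge G/8$. By (3), there are at most $H=\Theta(2^{jk})$ heavy items, and only they contribute to $Y$. Condition on the pilot, and let $M$ be the total number of free occurrences of heavy items.

For an accepted cell, let $v$ and $\tilde\kappa$ denote the final values it would have if it were never deleted. They do not depend on $\Lambda$. The cell contributes $\theta\rho\,\psi(v)$ to $Z$, where $\rho=\tilde\kappa\,\mathbf 1[\Lambda\ge\tilde\kappa]$. Averaging over $\Lambda$,
$$\mathbb E_\Lambda\rho=\mathbf 1[\tilde\kappa\le R],\qquad \mathbb E_\Lambda\rho^2\le\tilde\kappa.\tag{9}$$

Call a position $t$ *regular* if it is free, $b_t$ is heavy and $\kappa_t\le R$. Call a cell *faithful* if it is accepted, represents a regular position $t$, and is clean for $t$. Let $Z'$ be the sum of $\theta\rho\,\psi(v_t)$ over the faithful cells. We compare $Z'$ first with $Y$ and then with $Z$.

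**Comparing $Z'$ with $Y$.** By (C1), (C2) and (9),
$$\mathbb EZ'=\sum_{t\text{ regular}}\psi(v_t)\Pr\nolimits_t[\text{clean}],$$
where the probability refers to a cell of the $a(t)$-window of $t$. By Lemma 4, only $O(H\tau/R)$ occurrences of heavy items have demand above $R$. So
$$|\mathbb EZ'-Y|\lesssim G^{k-1}(H\tau/R+M/R^3).$$
The cells are pairwise independent. By (9), (C1), (C3) and Lemma 4,
$$\mathbb V[Z']\le\theta\sum_{t\text{ regular}}\kappa_t\psi(v_t)^2\lesssim\theta G^{2k-2}(M+jH\tau).$$

**Comparing $Z$ with $Z'$.** We bound the contributions to $\mathbb E|Z-Z'|$ of three kinds of accepted cells. In each case we apply (9) and then (C3).

*Case I: faithful cells.* By (C1), $|\psi(v)-\psi(v_t)|\lesssim G^{k-2}X_t(L)$. The contribution is $O(MG^{k-2}N/K)$, which is $O(G^{k-1}M/R^2)$ by (8).

*Case II: other cells that represent an occurrence $t$ of a heavy item.* By (C2), either the cell is not clean for $t$, or $a=a(t)$ and $\kappa_t>R$. The contribution is at most a constant times
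$$G^{k-1}\Big(M\sum_a\frac{4^{1-a}D}K+\frac{H\tau}R\Big)\lesssim G^{k-1}\Big(\frac M{R^3}+\frac{H\tau}R\Big).$$

*Case III: cells that represent an occurrence $t$ of an item that is not heavy.* By (C1), such a cell contributes only if $X_t(L)\ge G/4$. There are three possibilities. For each, we sum its probability under $\Pr_t$ over all $t$ and $a$.

(i) *No heavy item is a member.* By (3), only $\mathrm{poly}(w)$ items have frequency at least $G/(128r)$. The probability that two of them, other than $b_t$, are members is at most $\mathrm{poly}(w)/K^2\le1/(wK)$, as $K\ge w^{C_1}$.

Otherwise, the items of frequency below $G/(128r)$ contribute at least $G/8$ to $X_t(L)$. In units of $G/(128r)$, their contribution is at least $16r$, while its mean is at most $4r$ by (8). By Fact 2, this has probability at most $8\cdot2^{-r}\le1/(wK)$. The sum over $t$ and $a$ is therefore $O(N/K)$.

(ii) *A heavy item is a member and the cell is clean for $t$.* Then $a=a(t)$ by (C2), so the sum is at most $NH/K$.

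(iii) *A heavy item $i$ is a member and the cell is not clean for $t$.* For given $i,t,a$, the probability is at most
$$\frac1K\Big(\mathbf 1[i\text{ has a free occurrence in }W^+]+\frac{4^{1-a}D}K\Big).$$
For given $i$ and $a$, the indicator equals $1$ for at most $M_i4^{1-a}D$ positions $t$. The sum is thus $O(MD/K+NH/K)$.

By (8), Case III contributes $O(G^{k-1}(M+H\tau)/R^3)$ in total.

**Combining the bounds.** We now average over the pilot. Lemma 7 gives $\mathbb EM\lesssim H\tau$, so by Jensen's inequality
$$\mathbb E|Z-Y|\lesssim G^{k-1}\Big(\frac{H\tau}R+\sqrt{(j+1)\theta H\tau}\Big)\lesssim\tau T^{k-1}\Big(2^{-j}+\sqrt{j+1}\;2^{-j(k/2-5/4)}\Big).$$
Since $k\ge3$, the lemma follows. □

### 3.7 Streams of Unknown Length

**Corollary 1** *Let $k\ge3$, and suppose that the algorithm knows only an upper bound $n$ on the true length $n'$. If $p\min(m,n')^{1/k}\ge C/(\delta\varepsilon^2)+w^C$ for a sufficiently large $C$, then $O(\varepsilon^{-2}m^{1-2/k}(1/p+w)\log(1/\delta))$ bits suffice.*

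*Proof* Run the algorithm of Theorem 1, with failure probability $\delta/4$, for every power of two $\hat n\le4n$ for which it applies. These include the at most three powers of two in $[n',4n']$, and for those the length of $P$ lies in $[\hat n/4,\hat n]$.

By Chebyshev's inequality, $N/p=(1\pm0.1)n'$ with probability $1-\delta/4$. In that case the $\hat n$ with $\hat n/3<N/p\le2\hat n/3$ lies in $[n',4n']$. We return its estimate.

As a function of $\hat n$, the quantity $S$ increases geometrically up to $\hat n=m$ and decreases geometrically up to $\hat n=m/p$. It equals $\varepsilon^{-2}m^{1-2/k}$ for the remaining $O(w)$ values. Summing gives the bound. □

## 4 Lower Bounds

Both results of this section hold for streams of length exactly $n$, even if random bits are not charged to the algorithm.

**Theorem 3** *Let $k\ge2$ and $p\ge p_0/\varepsilon^2$. Every one-pass $(1+\varepsilon,1/3)$-estimator for $F_k(P)$ that reads $L$ uses $\Omega(\min(S,d))$ bits.*

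Condition (1) implies $S\le d$, so Theorem 1 is optimal up to a constant factor for constant $\delta$.

The proof uses a version of the needle problem in which the candidate needle is revealed at the end. Let $X_1,\dots,X_N$ and $x$ be independent and uniform on a finite set. Let $\mathcal J\subseteq[N]$ contain each index independently with probability $\pi$. Consider a deterministic machine with at most $2^s$ states, whose transitions may depend on the position. Let $M_j$ be its state after reading $X_1,\dots,X_j$. Let $M'_N$ be its final state when $X_\ell$ is replaced by $x$ for every $\ell\in\mathcal J$.

**Lemma 9** *The total variation distance between $(x,M_N)$ and $(x,M_N')$ is at most $2\sqrt\gamma+5\gamma$, where $\gamma=s(\pi^2N+\pi)$.*

*Proof* For $\ell\le j$, let $I_{\ell,j}=I(M_j;X_\ell\mid M_{\ell-1})$, measured in nats. By data processing,
$$I(M_j;M_\ell)\ge I(M_j;M_{\ell-1},X_\ell)=I(M_j;M_{\ell-1})+I_{\ell,j}.$$
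Telescoping gives $\sum_{\ell\le j}I_{\ell,j}\le s$ for every $j$.

Fix $\mathcal J=\{\ell_1<\dots<\ell_h\}$, and put $\ell_{h+1}=N+1$. Define $Y_u=M_{\ell_{u+1}-1}$ for $0\le u\le h$, and
$$\gamma_{\mathcal J}=\sum_{u=1}^hI_{\ell_u,\,\ell_{u+1}-1}.$$
Over the choice of $\mathcal J$, the term $I_{\ell,j}$ appears in this sum with probability at most $\pi^2$ if $j<N$, and at most $\pi$ if $j=N$. Hence $\mathbb E\gamma_{\mathcal J}\le\gamma$.

Given $x$, the sequence $Y_0,\dots,Y_h$ is a Markov chain in both experiments, with the same initial law. The likelihood ratio of the second experiment to the first is $\prod_u\rho_u$, where on a transition from $y$ to $y'$
$$\rho_u=\frac{\Pr[Y_u=y'\mid Y_{u-1}=y,\ X_{\ell_u}=x]}{\Pr[Y_u=y'\mid Y_{u-1}=y]}.$$

Put $z_u=\sqrt{\rho_u}-1$, and take expectations in the first experiment. For any two distributions, $\sum(\sqrt{Q}-\sqrt{Q'})^2\le\mathrm{KL}(Q\|Q')$. Since $X_{\ell_u}$ is uniform and independent of $Y_{u-1}$, this gives $\sum_u\mathbb Ez_u^2\le\gamma_{\mathcal J}$.

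Conditioned on $x,Y_0,\dots,Y_{u-1}$, the mean of $(1+z_u)^2$ is $1$. So the conditional mean of $z_u$ is $-\frac12$ times that of $z_u^2$. Separating $\sum_uz_u$ into a martingale and these conditional means gives
$$\mathbb E\Big|\sum_uz_u\Big|\le\sqrt{\gamma_{\mathcal J}}+\gamma_{\mathcal J}/2.$$

We also have the pointwise inequality
$$\Big(1-\prod_u\rho_u\Big)_+\le2\Big|\sum_uz_u\Big|+4\sum_uz_u^2.$$
If some $z_u<-1/2$, its right side exceeds $1$. Otherwise it follows from $1-\rho\le-\ln\rho$ and $\ln(1+z)\ge z-z^2$.

The expectation of the left side is the total variation distance between the two laws of $(x,Y_0,\dots,Y_h)$. That distance is therefore at most $2\sqrt{\gamma_{\mathcal J}}+5\gamma_{\mathcal J}$. Since $Y_h$ is the final state, averaging over $\mathcal J$ proves the lemma. □

*Proof of Theorem 3* Let
$$r=\lceil n/d\rceil,\qquad b=\lfloor n/(2r)\rfloor,\qquad H=\lceil b^{1/k}\rceil,\qquad \nu=C'\max(1,\varepsilon b^{1/k}),\qquad\pi=\nu/b,$$
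where $C'$ is a large constant. Note that $d/4-1\le b\le d/2$. A *run* is $r$ consecutive copies of one item.

The *null stream* has three parts: $b$ runs of independent uniform items of $[b]$, then $H$ runs of an independent uniform $x\in[b]$, and then fixed padding up to length $n$, spread evenly over the items $b+1,\dots,d$. The *planted stream* is obtained by overwriting each of the first $b$ runs with $x$, independently with probability $\pi$. Let $F$ and $F'$ be the $k$th moments of the two streams, divided by $r^k$.

We first show that an estimator distinguishes these streams. Let $y_i$ be the number of runs of $i$ among the first $b$ runs of the null stream. The $y_i$ have bounded moments. So $\sum_iy_i^k$ has mean $O(b)$ and, by the Efron–Stein inequality, variance $O(b)$. With probability $0.99$ we have $y_x\le100$, and then the $H$ further runs add $H^k+O(H^{k-1})$. The padding adds a fixed amount $O(b)$. Hence there is a fixed $\Gamma=O(b)$ such that
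$$F=\Gamma\pm O(b^{1-1/k})\qquad\text{with probability }0.98.$$

Overwriting a run of an item $i\ne x$ raises the term of $x$ by at least $kH^{k-1}$ and lowers the term of $i$ by at most $ky_i^{k-1}$. With probability $0.99$, at least $\nu/2$ such runs are overwritten. The total decrease has expectation $O(\nu)$. So for large $C'$ and $b$,
$$F'\ge\Gamma+\tfrac12\nu b^{1-1/k}\qquad\text{with probability }0.96.$$
Moreover, $\varepsilon\Gamma=O(\nu b^{1-1/k}/C')$. Comparing the estimate with $r^k(\Gamma+\frac14\nu b^{1-1/k})$ therefore distinguishes the two streams with advantage at least $1/4$.

Now fix the coins of the algorithm and the set of sampled positions. Let $N$ be the number of the first $b$ runs that contain a sampled position. Then $\mathbb EN\le b\min(1,pr)\le2\lambda b$. On these runs, an $s$-bit algorithm is a machine as in Lemma 9, and its output is determined by $x$ and its state after them. Averaging Lemma 9 over the fixed choices, and using concavity, gives
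$$s(2\pi^2\lambda b+\pi)\gtrsim1.$$

If $\lambda=1$, then $\lambda\nu\ge1$. If $\lambda<1$, then $\lambda d^{1/k}=p/p_0\ge\varepsilon^{-2}$, so again $\lambda\nu\gtrsim1$. In both cases $\pi\lesssim\pi^2\lambda b$. Thus
$$s\gtrsim\frac b{\lambda\nu^2}\gtrsim\min(S,d).\qquad\square$$

The last result shows that, for constant $\delta$ and $p\le1/2$, the range of $p$ in Theorem 2 is best possible. It is a standard two-point argument, included for completeness.

**Theorem 4** *For every $k\ge2$ there is a constant $C$ such that, if $p\le\min(1/2,\,p_0/(C\varepsilon^2))$, then no $(1+\varepsilon,1/3)$-estimator for $F_k(P)$ exists, whatever its space.*

*Proof* Let $H=\lceil1/p_0\rceil\ge d^{1/k}$ and $z=\lceil C'\varepsilon H\rceil\le H/2$, for a large constant $C'$. Let $P$ consist of $3H$ copies of item $1$, then $H$ copies of item $2$, then padding spread evenly over $d-2$ other items. Then $F_k(P)=O(H^k)$.

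Let $P'$ be the same stream with the first two frequencies changed to $3H+z$ and $H-z$. By convexity, $F_k(P')-F_k(P)\ge4zH^{k-1}$. So the two moments differ by a factor greater than $(1+\varepsilon)^2$.

By unimodality, the total variation distance between $\mathrm{Bin}(y,p)$ and $\mathrm{Bin}(y+1,p)$ is $p\max_j\Pr[\mathrm{Bin}(y,p)=j]$. For $p\le1/2$ this is $O(\sqrt{p/y})$. The two sampled streams are therefore at distance
$$O\big(z\sqrt{p/H}\big)=O\big(C'\varepsilon\sqrt{p/p_0}+H^{-1/2}\big).$$
This is less than $1/3$ when $C$ and $d$ are large, so no estimator is correct on both streams with probability $2/3$. □

## 5 Conclusion

For integer $k\ge3$ and constant $\delta$, under condition (1), estimating $F_k$ from a sampled stream takes $\Theta(\varepsilon^{-2}d^{1-2/k}(1+d/(pn)))$ bits. Sampling therefore costs extra memory only when the expected sample size is below $\min(m,n)$. Several questions remain.

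- For $k=2$, and for $k\ge3$ outside condition (1), our bounds are tight only up to $\mathrm{poly}(w)$. What are the correct logarithmic factors?
- What is the optimal dependence on $\delta$, both in the space and in the smallest feasible rate?
- Can the space bound of Theorem 1 be achieved with polylogarithmic update time?
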